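\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sT}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\newcommand{\soft}{\mathsf{soft}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\cone}{\mathsf{cone}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
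\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Learning Price Prototypes without\\ Assumptions on the Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prototype networks make a learned price feasible by writing it as a softmax mixture of feasible prototypes. Shang et al.~(2026) showed that their training iterates approach the stationary set of a clustering problem, provided that the weights stay bounded and the features stay well conditioned forever. Convergence to one point also required isolated stationary points. Here we prove these properties instead of assuming them. For every semialgebraic price set, a sufficiently wide network trained from a random start converges to a single stationary point with high probability. Suitably initialized networks do so with far fewer neurons than samples. For an arbitrary compact convex price set in $\R^d$, $K$ prototypes, and almost every sample of size $n\ge 2dK$, the same holds, the stationary set is finite, and the convergence is linear. When both settings apply, an arbitrarily slight damping of the updates makes the limit a strict local minimizer for almost every such start.
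\end{abstract}

\section{Introduction}

A grid operator who wants demand to follow renewable supply needs prices that react to the weather. In the indifference-set model of \citet{mehrabi}, the operator's risk function also confines these prices to a convex set $\cP\subset\R^d$. \citet{shang} meet both requirements with a simple architecture. They keep $K$ prototype prices in $\cP$, and let a neural network choose how to mix them in each context. The network is trained by gradient steps and the prototypes by projected gradient steps.

Their main theoretical guarantee concerns the fit of this architecture to $n$ samples. It says that the iterates approach the stationary set of the \emph{context-free} problem, in which every sample has its own free mixture weights. The guarantee is conditional on the future of the run: the network weights must remain bounded, and the Gram matrix of the features must remain uniformly positive definite. The latter forces the width $N$ to be at least $n$. Convergence of the iterates themselves needs a third hypothesis, that the stationary points are isolated. No rate is given.

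These hypotheses do not follow from the usual arguments. The loss is bounded, so its decrease does not confine the weights. It is nonconvex even in the network outputs, so there is no exponential decay of residuals to keep the features in place. Stationarity is also a weak conclusion. To see this, put every prototype at the average response and mix them uniformly. This rule posts the same price on sunny and cloudy days, yet it is always stationary.

The contribution of this paper is a convergence theory whose hypotheses concern the problem and the initial point. Specifically, we prove the following.
\begin{enumerate}
\item \emph{Isolation is automatic.} For every compact convex $\cP$ and $n\ge2dK$, almost every response matrix has finitely many stationary points, all nondegenerate. No smoothness or algebraic structure is required of $\cP$.
\item \emph{Boundedness is a conclusion.} Let $\cP$ be semialgebraic, for instance an ellipsoid or a polytope. For all data, all initial points and standard decreasing step sizes, the parameters converge and the limit is stationary, unless the smallest eigenvalue of the feature Gram matrix tends to zero.
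\item \emph{No assumption on the trajectory is needed.} In either of the two settings above, a condition at time zero guarantees convergence to a single stationary point. Constant step sizes are allowed, and in the first setting the rate is linear. The condition holds with high probability for wide random networks. It also holds on an open set of initial points at width $2(K-1)\lceil n/(p-1)\rceil$, where $p$ is the number of covariates.
\item \emph{The limit is a local minimizer.} When both settings apply and the updates are slightly damped, almost every such initial point leads to a strict local minimizer.
\end{enumerate}

Section~\ref{sec:setup} sets up the problem, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their limits. All proofs are in the appendices.

\subsection{Related work}

The closest results are Theorem~E.1 and Corollary~E.2 of \citet{shang}, which we recall in Section~\ref{sec:setup}. Passing from a stationary set to a single limit is the purpose of the Kurdyka--\L ojasiewicz (KL) method \citep{kurdyka,attouch}, which normally presupposes bounded iterates. For unconstrained gradient descent, \citet{josz} reduces this to boundedness of the gradient flow, and bounds the length of trajectories across several critical values. We use these ideas, including Kurdyka's argument along definable curves. The additional ingredient here is a one-sided inequality that stays valid as the logits go to infinity.

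Our condition at time zero is a form of the lazy training criterion of \citet{chizat}; see also \citet{jacot}, \citet{du} and, for classification losses, \citet{plenk}. All-time guarantees in that literature typically rest on convexity or a Polyak--\L ojasiewicz inequality in the network outputs, and our loss has neither. For entropy-regularized softmax policies, \citet{mei} keep probabilities away from zero using the tabular structure. \citet{chen} do so for log-linear policies under conditions that make the regularizer coercive, which it is not on a finite set of prototypes. We rely instead on the perceptron cycling theorem \citep{block,amaldi}, of which Lemma~\ref{lem:cycling} is a variant. Our narrow networks adapt a construction of \citet{baum}.

Nondegeneracy is known to be generic under linear perturbations of an objective \citep{dl,dil}. Perturbing the responses is a different matter, because it preserves the symmetry among prototypes, so stationary points with coincident prototypes persist. We combine the normal map of \citet{robinson} with a dimension count in the style of \citet{sontag}, and treat separately the directions that split such prototypes. Finally, the use of stable manifolds to avoid saddle points follows \citet{lee}, and the use of damping for projected methods follows \citet{davis}.

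\section{Prototype learning with hard constraints}\label{sec:setup}

Let $\cP\subset\R^d$ be compact and convex, and fix $K\ge2$ and $\tau>0$. The matrices $X\in\R^{n\times p}$ and $Y\in\R^{n\times d}$ have rows $x_i$ and $y_i\in\cP$. Let $\cS$ be the set of $n\times K$ matrices whose rows $s_i$ are probability vectors, and $\cZ=\cP^K$ the set of $d\times K$ matrices with columns $z_k\in\cP$. We write $\Pi$ for the projection onto $\cZ$ and $\cN(Z)$ for its normal cone at $Z$. The symbol $\|\cdot\|$ means the Frobenius norm on matrix variables and the operator norm on derivatives of maps. The context-free problem is
\begin{equation}\label{eq:problem}
\min_{S\in\cS,\,Z\in\cZ}\ \ell_n(S,Z):=\frac1{2n}\|SZ^\sT-Y\|^2+\frac\tau n\sum_{i,k}s_{ik}\log s_{ik}.
\end{equation}

For fixed $Z$ there is a unique optimal $S^*(Z)$, and we set $\Phi(Z)=\ell_n(S^*(Z),Z)$. The optimal row $s$ for a response $y$, and its residual $\lambda$, solve
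\begin{equation}\label{eq:gibbs}
s_k=\frac{\exp(\lambda\cdot z_k/\tau)}{\sum_l\exp(\lambda\cdot z_l/\tau)},\qquad y=\lambda+Zs.
\end{equation}
The map $\lambda\mapsto y$ is the gradient of the strongly convex function $\frac12\|\lambda\|^2+\tau\log\sum_l\exp(\lambda\cdot z_l/\tau)$, so it is an analytic diffeomorphism of $\R^d$. Thus $\lambda$, $S^*$ and $\Phi$ are analytic in $(Z,Y)$ on the whole space, and $\nabla\Phi(Z)=\nabla_Z\ell_n(S^*(Z),Z)$. The set of first-order stationary points of \eqref{eq:problem} is
\[
\cC_n=\{(S^*(Z),Z):Z\in\cZ,\ -\nabla\Phi(Z)\in\cN(Z)\}.
\]

\noindent\textbf{Network.} A parameter $\beta$ determines logits $F(\beta)\in\R^{n\times(K-1)}$ and weights $S=\soft(F(\beta))$. Here $\soft$ appends a zero to each row and applies the softmax. We assume that $F$ is $C^2$ and write $J(\beta)$ for its Jacobian. The main example is the two-layer network
\begin{equation}\label{eq:net}
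F(U,\theta)=\sigma(XU)\theta,\qquad U\in\R^{p\times N},\quad\theta\in\R^{N\times(K-1)},
\end{equation}
where $\sigma$ is $C^2$ and $|\sigma|,|\sigma'|,|\sigma''|\le A$.

\medskip\noindent\textbf{Learning.} Put $\cL(F,Z)=\ell_n(\soft(F),Z)$ and $G=\nabla_F\cL$. A subscript $t$ denotes evaluation at the $t$-th iterate. Starting from $\beta_0$ and $Z_0\in\cZ$, we iterate
\begin{equation}\label{eq:updates}
\beta_{t+1}=\beta_t-\alpha\eta_tJ_t^\sT G_t,\qquad
Z_{t+1}=(1-\alpha)Z_t+\alpha\,\Pi\big(Z_t-\eta_t\nabla_Z\ell_n(S_t,Z_t)\big).
\end{equation}
Throughout, $\eta_t>0$, $\sum_t\eta_t=\infty$ and $\alpha\in[1/2,1]$. The choice $\alpha=1$ is exactly the iteration analyzed by \citet{shang}, and only Theorem~\ref{thm:local} requires $\alpha<1$. We fix a bound $L\ge1$ on the first and second derivatives of $\cL$ over $\R^{n\times(K-1)}\times\cZ$; it exists by Lemma~\ref{lem:basic}.

For the network \eqref{eq:net}, \citet{shang} prove $\dist((S_t,Z_t),\cC_n)\to0$ under the hypotheses
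\begin{equation}\label{eq:old}
\sum_t\eta_t^2<\infty,\qquad\sup_t\big(\|U_t\|+\|\theta_t\|\big)<\infty,\qquad
\inf_t\lambda_{\min}\big(\sigma(XU_t)\sigma(XU_t)^\sT\big)>0.
\end{equation}
They obtain a single limit if, moreover, the points of $\cC_n$ are isolated.

\section{Theoretical properties}\label{sec:theory}

Our results apply in two settings. The first restricts the price set and allows all data. We call $\cP$ \emph{tame} if it is definable in an o-minimal structure containing the exponential function. Every semialgebraic set is tame \citep{wilkie}, including the ellipsoids used by \citet{shang} and the polytopes induced by peak-demand risks. The second setting allows all price sets and excludes a null set of data. We describe it first.

\subsection{Isolation of stationary points}

Define the normal map
\[
\cR(\Xi)=\nabla\Phi(\Pi\Xi)+\Xi-\Pi\Xi,\qquad\Xi\in\R^{d\times K}.
\]
Its zeros correspond one-to-one to the points of $\cC_n$, through $Z=\Pi\Xi$ and $\Xi=Z-\nabla\Phi(Z)$. We call $Y$ \emph{regular} if, at each zero, $\Pi$ is differentiable and the derivative of $\cR$ is invertible. We call it \emph{smoothly regular} if $\Pi$ is also $C^1$ near each zero. The zeros form a compact set, so $\cC_n$ is finite when $Y$ is regular.

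\begin{theorem}\label{thm:generic}
Let $\cP\subset\R^d$ be any compact convex set, and let $n\ge2dK$. Then Lebesgue-almost every $Y\in\R^{n\times d}$ is regular. If $\cP$ is tame, almost every $Y$ is smoothly regular.
\end{theorem}

The proof is in Appendix~\ref{app:generic}. Isolation therefore holds with probability one whenever $Y$ has a density. Some lower bound on $n$ is necessary. Indeed, suppose that $n\le d$ and that the mean response $\bar y$ is interior to $\cP$. Take small vectors $w_k$ that sum to zero and are orthogonal to every $y_i-\bar y$. Uniform weights and $z_k=\bar y+w_k$ then give a continuum of stationary points.

\subsection{Convergence analysis}

We aim for two conclusions. The first is convergence of all parameters along a path of finite length:
\begin{equation}\label{eq:conv}
\sum_t\|(\beta_{t+1},Z_{t+1})-(\beta_t,Z_t)\|<\infty
\quad\text{and}\quad(S_t,Z_t)\to(\hat S,\hat Z)\in\cC_n.
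\end{equation}
The second is a rate, with constants $C,c>0$ that may depend on the run:
\begin{equation}\label{eq:rate}
\|(S_t,Z_t)-(\hat S,\hat Z)\|\le C\exp\Big(-c\sum_{j<t}\eta_j\Big).
\end{equation}
For constant step sizes this is linear convergence. We begin with arbitrary initial points.

\begin{theorem}\label{thm:any}
Consider the network \eqref{eq:net}. Suppose that $\eta_t\sum_{j\le t}\eta_j\to0$, or else that $\eta_t\to0$ and $\theta_t$ is bounded. Suppose that $\sigma(XU_t)\sigma(XU_t)^\sT\succeq c_{\min}I_n$ along some subsequence, where $c_{\min}>0$.
\begin{enumerate}[label=(\alph*)]
\item If $\cP$ is tame, then \eqref{eq:conv} holds.
\item If $Y$ is regular and $\theta_t$ is bounded along that subsequence, then \eqref{eq:conv} and \eqref{eq:rate} hold.
\end{enumerate}
\end{theorem}

The hypotheses on the run follow from \eqref{eq:old}. Moreover, every nonincreasing square-summable sequence satisfies the first step-size condition, since $\eta_t\sum_{j\le t}\eta_j\le\eta_t\sum_{j<t_0}\eta_j+\sum_{j\ge t_0}\eta_j^2$. For such steps, part (a) assumes neither boundedness nor isolation. Degenerate features do have to be excluded somehow. With $\sigma=\tanh$, $U_0=0$ and $\theta_0=0$, every $Z_0$ with column mean $\bar y$ gives a fixed point, which in general is not stationary. Our main result excludes degeneracy through the initial point alone, for any architecture.

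\begin{assumption}\label{as:init}
For constants $M,\kappa\ge1$, $\gamma\ge1/\kappa$ and $\eps>0$,
\[
\|F(\beta_0)\|\le M,\qquad\gamma^2I\preceq J_0J_0^\sT\preceq\kappa^2\gamma^2I,\qquad
\|\nabla^2F(\beta)\|\le\eps\gamma^2\ \text{ for }\|\beta-\beta_0\|\le\frac1{\eps\gamma}.
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose that $\cP$ is tame or that $Y$ is regular. For all $M,\kappa\ge1$ there is $\eps>0$, depending only on $M$, $\kappa$ and problem \eqref{eq:problem}, with the following property. If Assumption~\ref{as:init} holds and $\eta_t\le1/(5L\kappa^2\gamma^2)$ for all $t$, then for every $Z_0\in\cZ$ we have \eqref{eq:conv}, and $J_tJ_t^\sT\succeq\gamma^2I/4$ for all $t$. If $Y$ is regular, \eqref{eq:rate} holds as well.
\end{theorem}

The essential point is that $\eps$ depends neither on the network nor on $\gamma$, although the logits learn about $\gamma^2$ times faster than the prototypes. This is what lets us verify the assumption.

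\begin{corollary}\label{cor:width}
Suppose that $\cP$ is tame or that $Y$ is regular. Consider \eqref{eq:net} with the sigmoid or $\tanh$ activation. Let $p\ge2$, and let any $\min(n,p)$ rows of $X$ be linearly independent.
\begin{enumerate}[label=(\alph*)]
\item Draw the entries of $U_0$ from $\mathsf N(0,1)$ and those of $\theta_0$ from $\mathsf N(0,1/N)$, independently. For each $\delta>0$ there is $N_0$ such that, for $N\ge N_0$ and with probability at least $1-\delta$, the conclusions of Theorem~\ref{thm:main} hold for all $Z_0\in\cZ$ and all steps $\eta_t\le1/(10LA^2nN)$.
\item If $N\ge\min\{n,\,2(K-1)\lceil n/(p-1)\rceil\}$, then Theorem~\ref{thm:main} applies on a nonempty open set of initial points $(U_0,\theta_0)$.
\end{enumerate}
\end{corollary}

These three results are proved in Appendix~\ref{app:conv}. As an illustration of (b), take hourly prices ($d=24$), two prototypes, $p=48$ forecast covariates and $n=96$ days. Six neurons suffice, whereas \eqref{eq:old} cannot hold with fewer than $96$. For $K\le p\le n$, the narrow network has $O(nK)$ parameters. This is within a constant factor of the $n(K-1)$ parameters that any surjective Jacobian requires.

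\subsection{Convergence to local minimizers}

A projection can collapse an open set onto a face of $\cP$, which obstructs the usual argument for avoiding saddle points. Any amount of damping removes the obstruction.

\begin{theorem}\label{thm:local}
Let $Y$ be smoothly regular. Fix $F$ and the constants $M,\kappa,\gamma,\eps$ as in Theorem~\ref{thm:main}. Let $\alpha<1$, and use a constant step size $\eta\le(1-\alpha)/(10L\kappa^2\gamma^2)$. Then for Lebesgue-almost every $(\beta_0,Z_0)$ satisfying Assumption~\ref{as:init}, the pairs $(S_t,Z_t)$ converge linearly to a strict local minimizer of \eqref{eq:problem}.
\end{theorem}

The proof is in Appendix~\ref{app:local}. By Theorem~\ref{thm:generic}, the result covers every tame $\cP$ with nonempty interior and almost every $Y$, once $n\ge2dK$. It also rules out the context-blind price from the introduction. If $\bar y$ is interior to $\cP$ and the responses are not all equal, then \eqref{eq:split} below shows that $\Phi$ has a direction of negative curvature at that point.

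\section{Discussion}\label{sec:discussion}

The entropy term is bounded, so it cannot confine the logits through sublevel sets. It does so through the sign of its gradient, which always favors increasing a very small weight. This sign gives a KL inequality up to the boundary of the simplex, and it makes the logits behave like perceptron iterates. Together with generic nondegeneracy, these two facts replace the hypotheses of the earlier analysis.

The results have limits. The threshold $\eps$, the width $N_0$ and the constants in \eqref{eq:rate} are not explicit, and we make no polynomial-time claim. Theorem~\ref{thm:main} concerns the lazy regime, although Theorem~\ref{thm:any} does not, and the narrow networks use a designed initialization. When $\cP$ is not tame and $Y$ is not regular, we do not improve on \citet{shang}. Like theirs, our analysis treats the full-batch objective \eqref{eq:problem}; online learning from demand feedback remains open. So does Theorem~\ref{thm:local} for $\alpha=1$.

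\appendix

\section{Convergence of the learning dynamics}\label{app:conv}

We state four lemmas, deduce the convergence results from them, and then prove the lemmas in Sections~\ref{sec:basic}--\ref{sec:cycling}. Write $\ell_t=\ell_n(S_t,Z_t)$ and $f(\beta,Z)=\cL(F(\beta),Z)$, and let $\cE(S,Z)=\ell_n(S,Z)-\Phi(Z)\ge0$ be the excess loss of the weights. Let $\cB$ be the set of $n\times(K-1)$ matrices
\[
B_{ikl}=e_i(e_k-e_l)^\sT,\qquad i\in[n],\quad k\ne l\in[K],
\]
where in the second factor $e_K=0$. Thus $\ip{B_{ikl}}{F}=\log(s_{ik}/s_{il})$.

\begin{lemma}\label{lem:basic}
The following hold on $\R^{n\times(K-1)}\times\cZ$, with $C$ depending only on problem \eqref{eq:problem}.
\begin{enumerate}[label=(\alph*)]
\item The first and second derivatives of $\cL$ are bounded.
\item With $b_0=\operatorname{diam}(\cP)^2/\tau$, we have $-G\in\cone\{B\in\cB:\ip BF\le b_0\}$ and $-\ip GF\le C$.
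\item $\|\nabla_Z\cE\|\le C\sqrt\cE$, so $\sqrt\cE$ is $C$-Lipschitz in $Z$. For each $R$ there is $C_R$ such that $\sqrt\cE\le C_R\|G\|$ whenever $\|F\|\le R$.
\end{enumerate}
\end{lemma}

Following \citet{karimi}, we measure stationarity in $Z$ by
\[
\cD_\eta=\max_{W\in(\cZ-Z)/\eta}\big\{-2\ip{\nabla_Z\ell_n}{W}-\|W\|^2\big\}.
\]
The maximizer is $W_\eta=(\Pi(Z-\eta\nabla_Z\ell_n)-Z)/\eta$. Strong concavity and comparison with $W=0$ give $\cD_\eta\ge\|W_\eta\|^2$. The feasible set grows as $\eta$ decreases, so $\cD_\eta\ge\cD_1$ for $\eta\le1$. We define the \emph{slope}
\[
m(F,Z)=(\|G\|^2+\cD_1)^{1/2}.
\]
It is continuous, and vanishes exactly when $(\soft(F),Z)\in\cC_n$. A \emph{gauge} is a nonincreasing function $\psi$ on $(0,\infty)$ that is integrable near zero and satisfies $\psi(r)\ge r^{-1/2}$. Given a gauge and a nonempty finite set $\cV\subset\R$, we consider the inequality
\begin{equation}\label{eq:slope}
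\psi\big(\dist(\ell_n,\cV)\big)\,m\ge1\qquad\text{if }\ell_n\notin\cV.
\end{equation}

\begin{lemma}\label{lem:slope}
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\cP$ is tame or $Y$ is regular. For each $R$ there are $\cV$ and $\psi$ such that \eqref{eq:slope} holds whenever $\|F\|\le R$. If $Y$ is regular, we may take $\psi(r)=Cr^{-1/2}$.
\item Suppose that $\cP$ is tame. For each $v\in\R$ there are $r_0>0$ and $\psi$ such that \eqref{eq:slope} holds with $\cV=\{v\}$ whenever $v\le\ell_n<v+r_0$, with no restriction on $F$.
\end{enumerate}
\end{lemma}

Call step $t$ \emph{safe} if $\eta_t\le1$ and $\eta_t\|\nabla^2f\|\le1$ on $[\beta_t,\beta_{t+1}]\times\cZ$. We will check this using the chain-rule bound
\begin{equation}\label{eq:hess}
\|\nabla^2f\|\le L\max(1,\|J\|^2)+L\|\nabla^2F\|.
\end{equation}

\begin{lemma}\label{lem:length}
Let $0<c\le1$. Suppose that for $t_0\le t<T$, step $t$ is safe, $J_tJ_t^\sT\succeq c^2I$, and \eqref{eq:slope} holds at $(F_t,Z_t)$. Then
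\begin{equation}\label{eq:length}
\sum_{t=t_0}^{T-1}\|(\beta_{t+1},Z_{t+1})-(\beta_t,Z_t)\|\le\frac4c\int_{\ell_T}^{\ell_{t_0}}\psi\big(\tfrac12\dist(w,\cV)\big)\,dw.
\end{equation}
If the hypotheses hold for all $t\ge t_0$, then \eqref{eq:conv} holds. If also $\psi(r)=Cr^{-1/2}$, then \eqref{eq:rate} holds. A safe step never increases the loss, regardless of the other hypotheses.
\end{lemma}

\begin{lemma}\label{lem:cycling}
Let $H$ be a symmetric operator on $\R^{n\times(K-1)}$ with $I\preceq H\preceq\kappa^2I$, and let $b>0$. Suppose that
\[
\tilde F_{t+1}-\tilde F_t\in H\,\cone\{B\in\cB:\ip B{\tilde F_{t+1}}\le b\}\qquad(0\le t<T).
\]
Then $\|\tilde F_t\|\le\kappa\big(\|\tilde F_0\|+b(3\kappa\sqrt K)^{n(K-1)}\big)$ for all $t\le T$.
\end{lemma}

We also record some bounds for the network \eqref{eq:net}. Split its Jacobian as $J=(J_U,J_\theta)$. Then $J_\theta J_\theta^\sT=\sigma(XU)\sigma(XU)^\sT\otimes I$ and $J_U\dot U=(\sigma'(XU)\circ X\dot U)\theta$, where $\circ$ is the entrywise product. The second derivative in the direction $(\dot U,\dot\theta)$ is
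\begin{equation}\label{eq:second}
\big(\sigma''(XU)\circ X\dot U\circ X\dot U\big)\theta+2\big(\sigma'(XU)\circ X\dot U\big)\dot\theta.
\end{equation}
Hence there is $C_X$, independent of $N$, such that $U\mapsto\sigma(XU)$ is $C_X$-Lipschitz and
\begin{equation}\label{eq:netbounds}
\|J_\theta\|\le A\sqrt{nN},\qquad\|J_U\|\le C_X\|\theta\|,\qquad\|\nabla^2F\|\le C_X(1+\|\theta\|).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:any}}

We first show that all late steps are safe. Under either step-size condition, $\eta_t\to0$. The gradient $\sigma(XU_t)^\sT G_t$ is bounded, so Lemma~\ref{lem:basic}(b) gives
\[
\|\theta_{t+1}\|^2=\|\theta_t\|^2-2\alpha\eta_t\ip{G_t}{F_t}+\alpha^2\eta_t^2\|\sigma(XU_t)^\sT G_t\|^2\le\|\theta_t\|^2+C'\eta_t.
\]
Either condition therefore yields $\eta_t(1+\|\theta_t\|^2+\|\theta_{t+1}\|^2)\to0$. By \eqref{eq:hess} and \eqref{eq:netbounds}, late steps are safe. So $\ell_t$ eventually decreases to a limit $v$.

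Choose $c\in(0,1]$ with $2c\le\sqrt{c_{\min}}$, and let $\rho=c/C_X$. If $t_0$ belongs to the given subsequence, then $JJ^\sT\succeq c^2I$ on the ball of radius $\rho$ about $\beta_{t_0}$.

In case (a), take $\cV=\{v\}$ and $\psi$ from Lemma~\ref{lem:slope}(b), so that \eqref{eq:slope} holds at all late iterates. In case (b), $\theta$ is uniformly bounded on all these balls, and hence so is $F$. We then take $\cV$ and $\psi(r)=Cr^{-1/2}$ from Lemma~\ref{lem:slope}(a). In neither case do $\cV$ and $\psi$ depend on $t_0$. We may thus choose $t_0$ in the subsequence so late that
\[
\frac4c\int_v^{\ell_{t_0}}\psi\big(\tfrac12\dist(w,\cV)\big)\,dw<\rho.
\]
If $\beta_{t_0},\dots,\beta_{T-1}$ lie in the ball, then \eqref{eq:length} puts $\beta_T$ there too. By induction, the hypotheses of Lemma~\ref{lem:length} hold for all $t\ge t_0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We fix the constants first, in an order that makes them independent of $F$ and $\gamma$. Let
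\[
R=1+\kappa\big(M+(b_0+3)(3\kappa\sqrt K)^{n(K-1)}\big).
\]
Take $\cV,\psi$ from Lemma~\ref{lem:slope}(a) and $C,C_R$ from Lemma~\ref{lem:basic}(c). With extrema over $\cS\times\cZ$, set
\[
\Lambda_1=8\kappa\int_{\min\ell_n}^{\max\ell_n}\psi\big(\tfrac12\dist(w,\cV)\big)\,dw,\qquad
\Lambda=32C_R\big(\max\sqrt\cE+C\Lambda_1\big),
\]
and finally $\rho=2\kappa(\Lambda+1)$ and $\eps=1/(2\rho^2)$.

On the ball $\|\beta-\beta_0\|\le\rho/\gamma$, Assumption~\ref{as:init} gives $\|J-J_0\|\le\eps\rho\gamma\le\gamma/2$. Using \eqref{eq:hess} and $\kappa\gamma\ge1$, we obtain on this ball
\begin{equation}\label{eq:ball}
\tfrac14\gamma^2I\preceq JJ^\sT\preceq4\kappa^2\gamma^2I,\qquad\|\nabla^2f\|\le5L\kappa^2\gamma^2.
\end{equation}
We prove by induction that $u_T:=\gamma^2\sum_{t<T}\eta_t\|G_t\|\le\Lambda$. Clearly $u_0=0$. Suppose that $u_{T-1}\le\Lambda$. Since $\|G\|\le L$, the step-size bound gives $u_T\le\Lambda+1$.

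\medskip\noindent\textbf{The parameters stay in the ball.} If $t\le T$ and $\beta_0,\dots,\beta_{t-1}$ lie in the ball, then $\|\beta_t-\beta_0\|\le2\kappa u_t/\gamma\le\rho/\gamma$. So $\beta_0,\dots,\beta_T$ all lie in the ball, and the steps $t<T$ are safe.

\medskip\noindent\textbf{The logits are bounded.} Define $\tilde F_t=F_0-\alpha J_0J_0^\sT\sum_{j<t}\eta_jG_j$. We have $F_{t+1}-F_t=-\alpha\eta_t\bar J_tJ_t^\sT G_t$, where $\bar J_t$ is the average of $J$ over $[\beta_t,\beta_{t+1}]$. Since $\|\bar J_tJ_t^\sT-J_0J_0^\sT\|\le3\kappa\eps\rho\gamma^2$ for $t<T$, it follows that
\[
\|F_t-\tilde F_t\|\le3\kappa\eps\rho(\Lambda+1)\le1\qquad(t\le T).
\]
Also $\|\tilde F_{t+1}-\tilde F_t\|\le\eta_t\kappa^2\gamma^2L\le1$. Each $B\in\cB$ has norm at most $\sqrt2$, so $\ip B{F_t}\le b_0$ implies $\ip B{\tilde F_{t+1}}\le b_0+3$. By Lemma~\ref{lem:basic}(b), Lemma~\ref{lem:cycling} applies with $H=J_0J_0^\sT/\gamma^2$ and $b=b_0+3$. Hence $\|F_t\|\le R$ for $t\le T$.

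\medskip\noindent\textbf{The weights track the prototypes.} Lemma~\ref{lem:length}, with $c=1/(2\kappa)$, now gives $\sum_{t<T}\|Z_{t+1}-Z_t\|\le\Lambda_1$. For $t<T$, Taylor's inequality for the $\beta$-step alone gives
\[
\cE(S_{t+1},Z_t)\le\cE_t-\tfrac14\eta_t\|J_t^\sT G_t\|^2\le\cE_t-\tfrac1{16}\eta_t\gamma^2\|G_t\|^2.
\]
We apply $\sqrt{x-y}\le\sqrt x-y/(2\sqrt x)$, and then both assertions of Lemma~\ref{lem:basic}(c), to get
\[
\sqrt{\cE_{t+1}}\le\sqrt{\cE_t}-\frac{\eta_t\gamma^2\|G_t\|}{32C_R}+C\|Z_{t+1}-Z_t\|.
\]
This also holds if $\cE_t=0$, because then $G_t=0$. Summing over $t<T$ yields $u_T\le\Lambda$ and closes the induction.

Thus \eqref{eq:ball} and the hypotheses of Lemma~\ref{lem:length} hold at all times, which proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:width}}

Let $I\subset[n]$ have at most $p-1$ elements. No row of $X$ outside $I$ lies in the span of the rows in $I$. So there is $v_I\in\R^p$ with $x_i\cdot v_I=0$ exactly when $i\in I$.

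If $Xv$ has no zero entry, call $\lim_{\omega\to\infty}\sigma(\omega Xv)\in\R^n$ the \emph{pattern} of $v$. For small $\zeta>0$, the patterns of $v_{\{i\}}\pm\zeta x_i$ differ by a nonzero multiple of $e_i$. Hence the patterns span $\R^n$.

\medskip\noindent\textbf{Part (a).} Let $\Sigma=\mathbb E[\sigma(Xu)\sigma(Xu)^\sT]$ for standard Gaussian $u$. A null vector of $\Sigma$ would be orthogonal to every $\sigma(Xu)$, hence to every pattern. So $\Sigma\succ0$. Set
\[
\gamma^2=N\lambda_{\min}(\Sigma)/2,\qquad\kappa^2=4A^2n/\lambda_{\min}(\Sigma),\qquad\text{so that }\kappa^2\gamma^2=2A^2nN.
\]
We have $\mathbb E\|F_0\|^2\le A^2n(K-1)$ and $\mathbb E\|\theta_0\|^2=K-1$. Thus $\|F_0\|,\|\theta_0\|\le M$ with probability at least $1-\delta/2$, for some $M\ge1$ independent of $N$. By the law of large numbers, $\sigma(XU_0)\sigma(XU_0)^\sT\succeq\gamma^2I$ with probability at least $1-\delta/2$ for large $N$.

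On these events, \eqref{eq:netbounds} gives $\gamma^2I\preceq J_0J_0^\sT\preceq\kappa^2\gamma^2I$ for large $N$. It also gives $\|\nabla^2F\|\le C_X(M+2)$ on the unit ball about $\beta_0$. Since $\eps$ is fixed and $\gamma\to\infty$, Assumption~\ref{as:init} holds for all large $N$.

\medskip\noindent\textbf{Part (b).} Suppose first that $N\ge n$. Take $\theta_0=0$ and $U_0=\omega V$, where the columns of $V$ have patterns spanning $\R^n$. Then $F_0=0$, and $J_0J_0^\sT$ has a positive definite limit as $\omega\to\infty$. This fixes $\gamma$, $\kappa$ and $\eps$. Since $\sigma'$ and $\sigma''$ vanish at infinity, \eqref{eq:second} shows that $\nabla^2F\to0$ uniformly on any ball of fixed radius about $\beta_0$. So Assumption~\ref{as:init} holds for large $\omega$.

Suppose next that $N\ge2(K-1)\lceil n/(p-1)\rceil$. Partition $[n]$ into $\lceil n/(p-1)\rceil$ groups $I$ of size at most $p-1$. For each $I$ and $k\in[K-1]$, use two neurons with incoming weights $\omega v_I$ and outgoing weights $\pm\mu e_k$. Set all weights of the other neurons to zero. Then $F_0=0$ and $J_U=\mu J^{(\omega)}$, where $J^{(\omega)}$ does not depend on $\mu$.

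As $\omega\to\infty$, the map $J^{(\omega)}$ converges. Under the limit, a change $w$ in the incoming weights of neuron $(I,k,+)$ changes $F_{ik}$ by $\sigma'(0)\,x_i\cdot w$ for $i\in I$, and changes nothing else. The rows in $I$ are independent, so the limit is surjective. Fix $\omega$ with $J^{(\omega)}$ surjective and let $\mu\to\infty$. By \eqref{eq:netbounds}, we can keep $\kappa$ fixed with $\gamma$ proportional to $\mu$, while $\|\nabla^2F\|=O(\mu)=o(\gamma^2)$ on the unit ball about $\beta_0$. So Assumption~\ref{as:init} holds for large $\mu$.

In both constructions the inequalities can be made strict. They then persist for nearby initial points. \qed

\subsection{Proof of Lemma~\ref{lem:basic}}\label{sec:basic}

Since $\partial s_{ik}/\partial F_{il}=s_{ik}(\mathbf 1\{k=l\}-s_{il})$, every derivative of $\cL$ is a polynomial in the bounded quantities $Z$, $s_{ik}$ and $s_{ik}\log s_{ik}$. This proves (a).

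For the other parts, define for $k\in[K]$
\begin{equation}\label{eq:g}
a_{ik}=z_k\cdot(Zs_i-y_i)+\tau\log s_{ik},\qquad g_{ik}=\frac{s_{ik}}n\Big(a_{ik}-\sum_ls_{il}a_{il}\Big).
\end{equation}
The matrix $G$ consists of the first $K-1$ columns of $g$. The rows of $g$ sum to zero, so $\|g\|\le\sqrt K\|G\|$. Moreover, $(g_{ik}/s_{ik})$ equals $\nabla_S\ell_n$ up to a constant in each row. Grouping the terms of \eqref{eq:g} in pairs gives
\[
-G=\frac1n\sum_i\ \sum_{(k,l):\,a_{ik}<a_{il}}s_{ik}s_{il}(a_{il}-a_{ik})B_{ikl}.
\]
We have $|(z_k-z_l)\cdot(Zs_i-y_i)|\le\tau b_0$. Hence $a_{ik}<a_{il}$ implies $\ip{B_{ikl}}F\le b_0$, and the coefficients sum to at most $\tau(b_0+\log K)$. This proves (b).

Finally, $\ell_n(\cdot,Z)$ is $(\tau/n)$-strongly convex on $\cS$, so
\[
\frac\tau{2n}\|S-S^*(Z)\|^2\le\cE(S,Z)\le\frac n{2\tau}\sum_{i,k}\Big(\frac{g_{ik}}{s_{ik}}\Big)^2.
\]
The left inequality bounds $\nabla_Z\cE=\nabla_Z\ell_n(S,Z)-\nabla_Z\ell_n(S^*(Z),Z)$ by $C\sqrt\cE$. The right one gives the last claim, because $\|F\|\le R$ keeps every $s_{ik}$ away from zero. \qed

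\subsection{Proof of Lemma~\ref{lem:slope}}

It suffices to prove the lemma with $m$ replaced by
\[
m^\circ=\big(\|G\|^2+\dist(-\nabla_Z\ell_n,\cN(Z))^2\big)^{1/2}.
\]
To see this, let $Z^+=Z+W_1$. The Hessian of $\ell_n$ in $Z$ lies between $0$ and $I$, so $0\le\ell_n(S,Z)-\ell_n(S,Z^+)\le\cD_1\le m^2$. Also $-W_1-\nabla_Z\ell_n(S,Z)\in\cN(Z^+)$, so $m^\circ(F,Z^+)\le(L+2)m(F,Z)$. Let $r=\dist(\ell_n(S,Z),\cV)>0$. Either $m^2\ge r/2$, or $\ell_n(S,Z^+)$ is at distance at least $r/2$ from $\cV$ and, in part (b), still lies in $(v,v+r_0)$. A gauge $\psi^\circ$ for $m^\circ$ therefore gives the gauge $\sqrt{2/r}+(L+2)\psi^\circ(r/2)$ for $m$.

\medskip\noindent\textbf{Tame price sets.} We use the following standard facts \citep{dries}. Sets and functions given by first-order formulas in definable ones are definable; this covers $\cL$ and $m^\circ$. A definable subset of $\R$ is a finite union of points and intervals. A definable function of one variable is piecewise $C^1$ and monotone, with finitely many pieces. A definable family of nonempty sets has a definable selection.

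Fix $v$ and a sign $\pm$. For part (a), work on the domain $\|F\|\le R$ with either sign. For part (b), work on the whole domain with the sign $+$. Let $\mu(r)$ be the infimum of $m^\circ$ over the level set $\{\ell_n=v\pm r\}$ in the domain. These level sets are either empty for all small $r>0$, in which case there is nothing to bound, or nonempty for all small $r>0$. In the latter case we claim that $\mu$ is positive and $1/\mu$ is integrable near zero.

Select a definable curve $(S(r),Z(r))$ in these level sets with $m^\circ\le\mu(r)+r$. For small $r$, its coordinates are $C^1$ and monotone. If $\nu\in\cN(Z(r))$, then $\ip\nu{Z(\cdot)}$ is maximal at $r$, so $\ip\nu{Z'(r)}=0$. Take the $\nu$ nearest to $-\nabla_Z\ell_n$. Differentiating $\ell_n=v\pm r$ and using \eqref{eq:g}, we get
\begin{equation}\label{eq:curve}
\pm1=\sum_{i,k}g_{ik}(\log s_{ik})'+\ip{\nabla_Z\ell_n+\nu}{Z'}.
\end{equation}

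Consider an index with $s_{ik}(r)\to0$ as $r\downarrow0$. This can happen only in part (b), where the left side of \eqref{eq:curve} is $+1$. Monotonicity gives $(\log s_{ik})'\ge0$. Moreover $g_{ik}<0$ for small $r$, because $a_{ik}\to-\infty$ while $\sum_ls_{il}a_{il}$ stays bounded. These terms of \eqref{eq:curve} are thus nonpositive and can be discarded. In both parts we obtain
\[
1\le\sqrt K\,(\mu(r)+r)\Big(\|Z'\|+\sum_{(i,k):\,s_{ik}(0+)>0}|(\log s_{ik})'|\Big).
\]
The last factor is integrable, since it involves only derivatives of bounded monotone functions. Hence $1/(\mu(r)+r)$ is integrable. By definability, either $\mu(r)\le r$ for all small $r$ or $\mu(r)>r$ for all small $r$. Integrability excludes the first alternative, and the claim follows.

Being also monotone near zero, $1/\mu$ is bounded there by a gauge. This proves (b).

For (a), let $\phi(w)$ be the minimum of $1$ and $\inf\{m^\circ:\ell_n=w,\ \|F\|\le R\}$. This function is definable. By the claim, its zero set contains no interval, and so is finite. Let $\cV$ be a nonempty finite set containing its zeros and discontinuities. Near each point of $\cV$, the claim bounds $1/\phi$ by a gauge of the distance to $\cV$. On the rest of the bounded range of $\ell_n$, continuity bounds $1/\phi$ by a constant. The sum of these gauges and this constant is the required $\psi^\circ$.

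\medskip\noindent\textbf{Regular responses.} We have $\dist(\Xi,\cR^{-1}(0))\le C\|\cR(\Xi)\|$ for all $\Xi$. This holds near the finitely many zeros by regularity, for large $\Xi$ because $\cR(\Xi)-\Xi$ is bounded, and elsewhere by compactness.

Let $\|F\|\le R$, and let $\nu\in\cN(Z)$ be nearest to $-\nabla_Z\ell_n$. Then $\Pi(Z+\nu)=Z$, and Lemma~\ref{lem:basic}(c) gives $\|\cR(Z+\nu)\|=\|\nabla\Phi(Z)+\nu\|=O(m^\circ)$, with constants depending on $R$. So there is a stationary $\hat Z$, with $\hat\nu=-\nabla\Phi(\hat Z)\in\cN(\hat Z)$, such that $\|Z-\hat Z\|+\|\nu-\hat\nu\|=O(m^\circ)$. Normality gives
\[
0\le\ip{\nabla\Phi(\hat Z)}{Z-\hat Z}\le\ip{\nu-\hat\nu}{Z-\hat Z}=O\big((m^\circ)^2\big).
\]
By Taylor's formula and Lemma~\ref{lem:basic}(c), $|\ell_n(S,Z)-\Phi(\hat Z)|=O((m^\circ)^2)$. This is \eqref{eq:slope} for $m^\circ$, with $\cV=\ell_n(\cC_n)$ and a multiple of $r^{-1/2}$ as the gauge. \qed

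\subsection{Proof of Lemma~\ref{lem:length}}

Let $h_t$ be the length of step $t$, let $\delta_t=\ell_t-\ell_{t+1}$, and let $Q_t=\|J_t^\sT G_t\|^2+\cD_{\eta_t}$. Over feasible displacements $x$, the undamped step minimizes the convex model $\ip{\nabla f}x+\|x\|^2/(2\eta_t)$, with value $-\eta_tQ_t/2$. The model vanishes at zero, so its value at the damped step is at most $-\alpha\eta_tQ_t/2$. For a safe step it bounds the change in $f$. Hence
\[
\delta_t\ge\eta_tQ_t/4\ge0,\qquad h_t\le\eta_t\sqrt{Q_t}.
\]
Since $Q_t\ge c^2m_t^2$, we obtain
\begin{equation}\label{eq:descent}
\delta_t\ge c^2\eta_tm_t^2/4,\qquad h_t\le2\sqrt{\delta_t},\qquad h_tm_t\le4\delta_t/c.
\end{equation}

If $\delta_t=0$, then $h_t=0$. Otherwise let $r_t=\dist(\ell_t,\cV)$. When $r_t\ge\delta_t$, \eqref{eq:slope} gives $h_t\le(4/c)\delta_t\psi(r_t)$. When $r_t<\delta_t$, we have $h_t\le2\sqrt{\delta_t}\le2\delta_t\psi(\delta_t)$. Every $w\in[\ell_{t+1},\ell_t]$ satisfies $\dist(w,\cV)\le2\max(r_t,\delta_t)$, so in both cases
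\[
h_t\le\frac4c\,\delta_t\,\psi\big(\max(r_t,\delta_t)\big)\le\frac4c\int_{\ell_{t+1}}^{\ell_t}\psi\big(\tfrac12\dist(w,\cV)\big)\,dw.
\]
Summing proves \eqref{eq:length}.

Suppose now that the hypotheses hold for all $t\ge t_0$. The length is finite because $\ell_n$ is bounded, so $(\beta_t,Z_t)$ converges, and so does $m_t$. By \eqref{eq:descent}, $\sum_t\eta_tm_t^2<\infty$. Since $\sum_t\eta_t=\infty$, the limit has slope zero. This proves \eqref{eq:conv}.

By \eqref{eq:slope}, the limiting loss $v$ then lies in $\cV$. If $\psi(r)=Cr^{-1/2}$, we get $\ell_t-v\le C^2m_t^2$ for large $t$, and \eqref{eq:descent} gives
\[
\ell_{t+1}-v\le\Big(1-\frac{c^2\eta_t}{4C^2}\Big)(\ell_t-v).
\]
By \eqref{eq:length}, the length remaining after time $t$ is $O(\sqrt{\ell_t-v})$. As $S$ is locally Lipschitz in $\beta$, this proves \eqref{eq:rate}. \qed

\subsection{Proof of Lemma~\ref{lem:cycling}}\label{sec:cycling}

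Put $x_t=H^{-1/2}\tilde F_t$ and $\mathcal U=H^{1/2}\cB$. Then $x_{t+1}-x_t$ is a nonnegative combination of vectors $u\in\mathcal U$ with $\ip u{x_{t+1}}\le b$, and each has $\|u\|\le\sqrt2\kappa$. Below, $\cA$ ranges over the subspaces spanned by subsets of $\mathcal U$, and $P_\cA$ is the orthogonal projection onto $\cA$.

We first check that $\dist(u,\cA)\ge K^{-1/2}$ for $u\in\mathcal U\setminus\cA$. Since $H^{1/2}$ does not shrink distances, we may take $H=I$ and $u=B_{ikl}$. The generators of $\cA$ in row $i$ are the edges of a graph on $[K]$. As $u\notin\cA$, the vertices $k$ and $l$ lie in different components, and one of these components omits $K$. Its indicator, placed in row $i$, is orthogonal to $\cA$, has norm at most $\sqrt K$, and has inner product $\pm1$ with $u$. This gives the bound.

Set $R_0=0$ and $R_j=b(3\kappa\sqrt K)^j$ for $j\ge1$, so that
\begin{equation}\label{eq:gap}
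R_{j+1}^2-R_j^2>K\big(b+\sqrt2\kappa R_j\big)^2.
\end{equation}
We show that the potential $\Psi(x)=\max_\cA\{\dist(x,\cA)^2+R_{\dim\cA}^2\}$ does not increase.

Let $\cA$ attain the maximum at $x=x_{t+1}$, and let $j=\dim\cA$. Comparison with the zero subspace gives $\|P_\cA x\|\le R_j$. Let $u\notin\cA$ be used in step $t$, and put $u^\perp=u-P_\cA u$. Then
\[
\ip{u^\perp}x=\ip ux-\ip u{P_\cA x}\le b+\sqrt2\kappa R_j.
\]
On the other hand, comparison with $\cA+\R u$ and \eqref{eq:gap} give
\[
\ip{u^\perp}x^2\ge\|u^\perp\|^2(R_{j+1}^2-R_j^2)>\big(b+\sqrt2\kappa R_j\big)^2.
\]
Hence $\ip{u^\perp}x<0$. Now $(I-P_\cA)x_t$ is obtained from $(I-P_\cA)x$ by subtracting a nonnegative combination of such vectors $u^\perp$. Therefore $\dist(x_t,\cA)\ge\dist(x,\cA)$, and $\Psi(x_t)\ge\Psi(x_{t+1})$.

We conclude that $\|x_t\|^2\le\Psi(x_t)\le\Psi(x_0)\le\|x_0\|^2+R_{n(K-1)}^2$. Since $\|x_0\|\le\|\tilde F_0\|$ and $\|\tilde F_t\|\le\kappa\|x_t\|$, the lemma follows. \qed

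\section{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

We use Rademacher's theorem and the area formula \citep[Chapter~3]{evans} in the following form. A locally Lipschitz map from an open subset of $\R^j$ to $\R^j$ is differentiable almost everywhere. It sends null sets to null sets, and it sends the set where its derivative exists and is singular to a null set. We also use that a definable map on $\R^d$ is $C^1$ outside a closed null set \citep[Chapter~7]{dries}.

Call $\xi\in\R^d$ \emph{good} if the projection onto $\cP$ is differentiable at $\xi$. If $\cP$ is tame, we also require it to be $C^1$ near $\xi$. Almost every point is good. The projection is the $1$-Lipschitz gradient of a convex function, so its derivative at a good point is symmetric and lies between $0$ and $I$.

With $s_i,\lambda_i$ given by \eqref{eq:gibbs} for $y=y_i$, the columns of $V(Z,Y):=-\nabla\Phi(Z)$ are
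\[
V_k=\frac1n\sum_is_{ik}\lambda_i.
\]
Fix a partition of $[K]$ into $q$ blocks. Let $\cW\cong\R^{dq}$ be the space of matrices whose columns are constant on blocks. Let $\cW^\circ$ be its open subset on which different blocks have different columns. The maps $V(\cdot,Y)$, $\Pi$ and $\cR$ send $\cW$ into itself. Every zero $\Xi$ of $\cR$ has $Z=\Pi\Xi\in\cW^\circ$ for some partition, and then $\Xi=Z+V\in\cW$. There are finitely many partitions, so it suffices to treat the zeros belonging to the fixed one.

\medskip\noindent\textbf{Step 1: independence.} For $Z\in\cW^\circ$, $W\in\cW$, $u\in\R^d$ and $k\in[K]$, define
\[
h(y)=\sum_ls_l\,(\lambda\cdot w_l)+s_k\,(\lambda\cdot u)^2,
\]
with $(s,\lambda)$ as in \eqref{eq:gibbs}. We require $(W,u)\ne0$, and $u=0$ if $q=K$. We claim that there is a Borel set $\cY$ of full measure such that
\begin{equation}\label{eq:indep}
\text{for $Y\in\cY$, no such $h$ satisfies }\nabla h(y_1)=\dots=\nabla h(y_n)=0.
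\end{equation}

First, $h$ is not constant. As a function of $\lambda$, it vanishes at zero. After multiplication by the denominator in \eqref{eq:gibbs}, it is a sum of $q$ exponentials with distinct exponents, whose polynomial coefficients are not all zero. Such a sum does not vanish identically.

Replacing $(W,u)$ by $(c^2W,cu)$ only rescales $h$, so we may assume $\|W\|^2+\|u\|^2=1$. The parameters $(Z,W,u)$ then range over a manifold of dimension $2dK-1$ if $q=K$, and $2dq+d-1$ if $q<K$. In both cases the dimension is less than $n$.

Suppose that $\nabla h(y_i)=0$ for all $i$. Since $h$ is analytic and not constant, there are multi-indices $\iota_i$ of positive order with
\[
\partial^{\iota_i}h(y_i)=0,\qquad\nabla\partial^{\iota_i}h(y_i)\ne0\qquad(i\in[n]).
\]
For fixed $k$ and $(\iota_i)$, these conditions define a submanifold of codimension $n$ in the variables $(Z,W,u,Y)$. Its dimension is less than $nd$, so its projection onto $Y$ is a $\sigma$-compact null set. A countable union proves \eqref{eq:indep}.

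\medskip\noindent\textbf{Step 2: directions that preserve the blocks.} For $u=0$ we have $\ip WV=\frac1n\sum_ih(y_i)$. So \eqref{eq:indep} says that $\partial_YV$ maps onto $\cW$ at every point of $\cW^\circ\times\cY$. Near such a point, we can split the coordinates as $Y=(a,b)$, with $a\in\R^{dq}$, so that $(Z,Y)\mapsto(Z,V,b)$ is a diffeomorphism on an open set $O\subset\cW^\circ\times\R^{n\times d}$. Write its inverse as $a=a(Z,V,b)$. Countably many such sets cover $\cW^\circ\times\cY$, so we may fix one. Define
\[
\Gamma(\Xi,b)=\big(a(\Pi\Xi,\Xi-\Pi\Xi,b),\,b\big).
\]
This map is locally Lipschitz on an open subset of $\cW\times\R^{nd-dq}\cong\R^{nd}$. A matrix $\Xi\in\cW$ is a zero of $\cR$ for the data $Y$, with $(\Pi\Xi,Y)\in O$, exactly when $Y=\Gamma(\Xi,b)$.

Discard from $\cY$ the image under $\Gamma$ of the null set where some column of $\Xi$ is not good. Discard also the image of the set where $D\Gamma$ exists and is singular. Both images are null. At a remaining zero, $\Pi$ is differentiable and $\partial_\Xi\Gamma$ is injective. Differentiating the identity $\Xi-\Pi\Xi-V(\Pi\Xi,\Gamma(\Xi,b))=0$ along $\cW$ gives
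\[
D\cR|_\cW=\partial_YV\circ\partial_\Xi\Gamma.
\]
The map $\partial_\Xi\Gamma$ changes only the coordinates $a$, and $\partial_aV$ is invertible. Hence $D\cR$ is invertible on $\cW$. If $q=K$, this completes the argument.

\medskip\noindent\textbf{Step 3: directions that split the blocks.} Let $q<K$. The complement $\cW^\perp$ consists of the matrices whose columns sum to zero within each block. Perturb $Z\in\cW^\circ$ in a direction $W\in\cW^\perp$, holding $\lambda$ fixed. To first order the denominator in \eqref{eq:gibbs} is unchanged, so $\dot s_k=s_k(\lambda\cdot w_k)/\tau$. Both $\sum_ks_kw_k$ and $\sum_k\dot s_kz_k$ then vanish, so $y$ is unchanged too. Equivalently, $\dot\lambda=0$ when $y$ is held fixed. It follows that
\begin{equation}\label{eq:split}
(\nabla^2\Phi(Z)W)_k=-C_kw_k,\qquad C_k=\frac1{n\tau}\sum_is_{ik}\lambda_i\lambda_i^\sT.
\end{equation}
Let $D_k$ be the derivative of the projection onto $\cP$ at the $k$-th column of $\Xi$. Both $C_k$ and $D_k$ are constant on blocks. So $D\cR$ preserves $\cW^\perp$, and acts there by $w_k\mapsto(I-(I+C_k)D_k)w_k$. This matrix has the same determinant as the symmetric matrix
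\[
E_k=I-D_k^{1/2}(I+C_k)D_k^{1/2}.
\]

Fix $\Xi$ with good columns. This fixes $Z$, $V$ and $D_k$, and $b\mapsto\Gamma(\Xi,b)$ smoothly parametrizes part of the fiber $\{Y:V(Z,Y)=V\}$. We claim that the set of $b$ with $\Gamma(\Xi,b)\in\cY$ and $\det E_k(b)=0$ is null.

At such a point $b_*$, take a unit vector $\omega\in\ker E_k(b_*)$ and put $u=D_k^{1/2}\omega$. Then $u\ne0$, since otherwise $E_k\omega=\omega$. The function $\omega^\sT E_k(b)\omega$ equals a constant minus $u^\sT C_ku$. If its gradient vanished at $b_*$, Lagrange multipliers would give $W\in\cW$ such that
\[
\tau u^\sT C_ku+\ip W{V(Z,Y)}=\frac1n\sum_ih(y_i)
\]
is critical in $Y$. This contradicts \eqref{eq:indep}, so the gradient is nonzero.

Now write $E_k(b)$ in blocks according to the range and kernel of $E_k(b_*)$. Near $b_*$ the range block is invertible, and $E_k(b)$ has the same rank as $E_k(b_*)$ only if the Schur complement of that block vanishes. The off-diagonal blocks vanish at $b_*$. So the $(\omega,\omega)$ entry of the Schur complement has the same nonzero gradient there as $\omega^\sT E_k\omega$. Thus the singular points of each given rank lie locally in a hypersurface, and a countable cover proves the claim.

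By Fubini's theorem, the measurable set of all such pairs $(\Xi,b)$ is null for each $k$. We discard its image under $\Gamma$ as well. For the remaining $Y$, every zero has good columns, and $D\cR$ is invertible on both $\cW$ and $\cW^\perp$. \qed

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}

Linear convergence follows from Theorem~\ref{thm:main}, so we only need to identify the limit $\hat x=(\hat\beta,\hat Z)$. Write $x=(\beta,Z)$ and $\bar\Pi(\beta,Z)=(\beta,\Pi Z)$. The update map is
\[
\mathcal T(x)=(1-\alpha)x+\alpha\bar\Pi\big(x-\eta\nabla f(x)\big).
\]

\noindent\textbf{Step 1: smoothness at the limit.} Define
\[
\chi(\Xi)=\Pi\Xi+\eta(\Xi-\Pi\Xi),\qquad\cR_\eta(\Xi)=\eta\nabla\Phi(\Pi\Xi)+\Xi-\Pi\Xi.
\]
Then $\Pi\circ\chi=\Pi$ and $\cR_\eta\circ\chi=\eta\cR$. Near $\hat Z-\nabla\Phi(\hat Z)$, the map $\chi$ is $C^1$ with positive definite derivative $D\Pi+\eta(I-D\Pi)$, so it is a local diffeomorphism. Therefore $\Pi$ is $C^1$ near $\hat Z-\eta\nabla\Phi(\hat Z)$, and $\mathcal T$ is $C^1$ near $\hat x$. Let $D$ be the derivative of $\Pi$ at $\hat Z-\eta\nabla\Phi(\hat Z)$. By regularity, the derivative of $\cR_\eta$ at that point is invertible, that is,
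\begin{equation}\label{eq:invertible}
I-\big(I-\eta\nabla^2\Phi(\hat Z)\big)D\quad\text{is invertible.}
\end{equation}

\noindent\textbf{Step 2: unstable limits are avoided.} By \eqref{eq:ball}, the trajectory and its limit lie in the open set $\Omega=\{x:\eta\|\nabla^2f(x)\|<1-\alpha\}$. The projection $\bar\Pi$ is monotone and $1$-Lipschitz. So, for $x,x'$ in a ball contained in $\Omega$,
\[
\ip{\mathcal T(x)-\mathcal T(x')}{x-x'}\ge(1-\alpha)\|x-x'\|^2-\alpha\eta\|\nabla f(x)-\nabla f(x')\|\,\|x-x'\|\ge(1-\alpha)^2\|x-x'\|^2.
\]
Thus $\mathcal T$ is locally bi-Lipschitz on $\Omega$, and preimages in $\Omega$ of null sets are null.

We use the following consequence of the center-stable manifold theorem \citep[Theorem~III.7]{shub}. Suppose a map is a $C^1$ diffeomorphism near a fixed point, and its derivative there has an eigenvalue of modulus greater than one. Then the fixed point has an open neighborhood such that the points whose forward orbits stay in it form a null set. Cover all such fixed points of $\mathcal T$ in $\Omega$ by countably many of these neighborhoods. An orbit that converges to one of them eventually enters one of the corresponding null sets. Taking preimages, we find that for almost every initial point, $D\mathcal T(\hat x)$ has no eigenvalue greater than one.

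\medskip\noindent\textbf{Step 3: the other limits are strict local minimizers.} Let $\bar D=\operatorname{diag}(I,D)$, so that $D\mathcal T(\hat x)=(1-\alpha)I+\alpha\bar D(I-\eta\nabla^2f)$. The matrix $\bar D(I-\eta\nabla^2f)$ has the same eigenvalues as the symmetric matrix $\bar D^{1/2}(I-\eta\nabla^2f)\bar D^{1/2}$. By Step~2, the latter is at most $I$. Writing $\nabla^2f[\cdot]$ for the quadratic form at $\hat x$, we get
\[
\ip W{(I-D)W}+\eta\,\nabla^2f\big[(\dot\beta,D^{1/2}W)\big]\ge0\qquad\text{for all }\dot\beta,W.
\]
Let $F^*(Z)$ be the logits of $S^*(Z)$, so that $\Phi(Z)=\cL(F^*(Z),Z)$. Since $J(\hat\beta)$ is surjective, we can choose $\dot\beta$ with $J(\hat\beta)\dot\beta$ equal to the derivative of $F^*$ at $\hat Z$ in the direction $D^{1/2}W$. Because $G=0$ at $\hat x$, the chain rule then gives $\nabla^2f[(\dot\beta,D^{1/2}W)]=\nabla^2\Phi[D^{1/2}W]$. Hence
\[
D^{1/2}\big(I-\eta\nabla^2\Phi(\hat Z)\big)D^{1/2}\preceq I.
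\]

The function $\Phi(Z)-\frac12\|Z\|^2$ is a minimum of concave functions, so $\nabla^2\Phi\preceq I$ everywhere. As $\eta\le1$, the matrix in the last display is positive semidefinite. By \eqref{eq:invertible}, it does not have the eigenvalue one. Therefore the derivative of the map $Z\mapsto\Pi(Z-\eta\nabla\Phi(Z))$ at its fixed point $\hat Z$ has spectral radius less than one, and $\hat Z$ attracts a neighborhood. This map does not increase $\Phi$ on $\cZ$, again because $\eta\nabla^2\Phi\preceq I$. So $\Phi(Z)\ge\Phi(\hat Z)$ for all $Z\in\cZ$ near $\hat Z$.

A nearby point with equality would also be a local minimizer, hence stationary. Since $\cC_n$ is finite, the minimum is strict. Finally, $\ell_n(S,Z)\ge\Phi(Z)$, with equality only for $S=S^*(Z)$. Thus $(\hat S,\hat Z)$ is a strict local minimizer of \eqref{eq:problem}. \qed

\end{document}
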